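\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pred}[1]{\mathbf{1}[#1]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sample Compression with a Margin:\\ A Nearly Quadratic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine whether large-margin classifiers can always be compressed to about as many examples as it takes to learn them. This is so for Lipschitz classifiers, by nearest-neighbor compression, and for halfspaces, by the perceptron. We prove that it is false in general. At every fixed scale, there are classes of fat-shattering dimension at most $d$ for which every compression scheme must retain $\Omega(d^2/\log d)$ examples. The bound holds for finite classes, exactly realized binary labels, arbitrary reconstruction maps, and any prescribed amount of side information. It refutes the fat-shattering form of the sample compression conjecture, and it already applies to families of two-prototype nearest-neighbor rules in a metric space. The original conjecture, for VC dimension, remains open.
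\end{abstract}

\section{Introduction}

Generalization bounds for nearest-neighbor (NN) classifiers come from two sources. One is the margin, measured by the fat-shattering dimension of a class of real-valued functions \cite{ABCH,GKK}. The other is sample compression: a rule that is determined by a few examples generalizes \cite{LW,GHS}. For Lipschitz classifiers in a metric space, compression can replace the margin at no loss, because a net of the sample is no larger than the fat-shattering dimension \cite{GKN}. Kontorovich, Sabato and Weiss \cite{KSW} showed that the resulting learner is Bayes-consistent in doubling spaces, and a variant was later shown to be consistent in every metric space in which any learner is \cite{HKSW}.

It is natural to ask whether compression can \emph{always} replace the margin in this way. For binary classes, the corresponding statement is the sample compression conjecture: every class of VC dimension $d$ has a compression scheme of size $O(d)$ \cite{FW,War}. In this work we study its scale-sensitive form, in which the VC dimension is replaced by the fat-shattering dimension. Schemes of bounded size are known to exist in this setting \cite{HKS}, so the question is how large they have to be.

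\paragraph{Main results.}
\begin{itemize}
\item In Theorem~\ref{thm:main} we construct, for every scale $\g>0$ and every $k$, a finite class whose $\g$-fat-shattering dimension is $O_\g(\sqrt{k\log k})$ and whose samples cannot be compressed to $k$ examples. The fat-shattering form of the conjecture therefore fails by a nearly quadratic factor. To our knowledge, this is the first superlinear lower bound for unrestricted schemes in a setting where schemes of bounded size always exist.
\item In Corollary~\ref{cor:nn} we realize this class by $1$-NN rules with two prototypes. Thus, in general metric spaces, a margin bound for a family of NN rules can be nearly quadratically better than any bound obtained from a compression scheme of fixed size.
\end{itemize}
We do not settle the binary conjecture. Our functions are averages of binary ones, and the averaging is essential to the proof.

\paragraph{Related work.}
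Moran and Yehudayoff \cite{MY} compressed every class of VC dimension $d$ to size $2^{O(d)}$. Hanneke, Kontorovich and Sadigurschi \cite{HKS} extended this to the fat-shattering dimension, and we use their notion of uniformly approximate compression. Real-valued versions of the conjecture are discussed in \cite{AHKS,AHR}; the versions that only ask for small average loss are not affected by our result. Recently, Cai et al.\ \cite{Cai} obtained size $O(d^2\log^2d)$ for VC classes, and a nearly quadratic bound in the pseudo-dimension. Margin classes do not reduce to VC classes: even large-margin halfspaces have no total extension of bounded VC dimension \cite{BKT}.

Earlier superlinear lower bounds are of two kinds. Some restrict the scheme, requiring it to be stable \cite{HS} or proper \cite{Proper}. Others concern partial or multiclass concepts, which may have no scheme of bounded size at all \cite{AHHM,Pab}. A partial class can be read as a class with values $0,\frac12,1$, but this controls its fat-shattering dimension only at scales above $\frac14$. Our bound holds at arbitrarily fine scales, where the upper bound of \cite{HKS} applies.

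The construction borrows two objects. The first is Otto's highly acyclic finite groups \cite{Otto}; closely related groups were built by Januszkiewicz and \'Swi\k{a}tkowski \cite{JS}. The second is a digraph without short cycles in which any $k$ vertices have a common in-neighbor. Such digraphs were constructed in \cite{AHLNVW}, extending the tournaments of Erd\H{o}s \cite{Erd}. We give a version with an additional sparsity property.

\paragraph{Paper outline.}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:margin} states the conjecture. Section~\ref{sec:main} presents the results and some open problems. The construction is given in Section~\ref{sec:construction}. Section~\ref{sec:analysis} proves that it is incompressible and sketches the bound on its dimension. Full proofs are in the appendices.

\section{Setting and Notation}\label{sec:setting}

Let $\F\subseteq[0,1]^\X$ and write $[n]=\{1,\dots,n\}$. Points $x_1,\dots,x_n\in\X$ are \emph{$\g$-shattered} if there are reals $r_1,\dots,r_n$ such that for every $\sigma\in\{\pm1\}^n$, some $f\in\F$ satisfies $\sigma_i(f(x_i)-r_i)\ge\g$ for all $i$. The fat-shattering dimension $\fat_\g(\F)$ is the largest size of a $\g$-shattered set.

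A \emph{sample} is a finite set $S\subseteq\X\times[0,1]$. It is \emph{realizable} if some $f\in\F$ has $f(x)=y$ for all $(x,y)\in S$, and \emph{binary} if its labels lie in $\{0,1\}$.

An \emph{$\alpha$-approximate $(k,b)$-scheme} for a collection of samples is a map $\mathcal C$ that takes a set of at most $k$ labeled examples and a string in $\{0,1\}^b$ to a real function on $\X$. For every sample $S$ in the collection, there must be a subset $T\subseteq S$ of size at most $k$ and a string $z$ such that
\[
|\mathcal C(T,z)(x)-y|\le\alpha\qquad\text{for all }(x,y)\in S.
\]
Nothing else is required of $\mathcal C$. An ordering of the retained examples, with repetitions, can be encoded in $z$. A scheme \emph{for $\F$} is a scheme for its realizable samples.

For binary strings, $p\preceq z$ means that $p$ is a prefix of $z$. A maximum over the empty set is $0$, and a minimum over it is $\infty$.

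\section{Margin-based compression}\label{sec:margin}

Let $\F$ consist of all $1$-Lipschitz functions from a metric space to $[0,1]$. Retaining an $\alpha$-net of the sample and predicting by the nearest neighbor gives an $\alpha$-approximate scheme. The net is $(\alpha/2)$-shattered, so its size is at most $\fat_{\alpha/2}(\F)$. For a general class, the following is known.

\begin{theorem}[Hanneke, Kontorovich and Sadigurschi \cite{HKS}]\label{thm:hks}
There is a universal $c>0$ such that for every $\alpha\in(0,\frac12)$, every class with $d=\fat_{c\alpha}(\F)<\infty$ has an $\alpha$-approximate $(k,b)$-scheme with $k,b\le C_\alpha2^{O(d)}$.
\end{theorem}

The scale-sensitive form of the sample compression conjecture says that the Lipschitz case is typical.

\begin{conjecture}
For every $\alpha\in(0,\frac12)$ there are $\g>0$ and $C$ such that every class $\F$ has an $\alpha$-approximate $(k,b)$-scheme with $k,b\le C(1+\fat_\g(\F))$.
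\end{conjecture}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\g\in(0,1)$ there is a constant $C_\g$ with the following property. For all integers $k\ge2$ and $b\ge0$, there are a finite set $\X$ and a finite class $\F\subseteq[0,1]^\X$ such that
\begin{itemize}
\item[(i)] $\fat_\g(\F)\le C_\g\sqrt{k\ln k}$;
\item[(ii)] the binary realizable samples of $\F$ have no $\alpha$-approximate $(k,b)$-scheme for any $\alpha<\frac12$.
\end{itemize}
\end{theorem}

Hence classes with $\fat_\g(\F)\le d$ can require $\Omega_\g(d^2/\log d)$ examples, whatever function of $d$ is allowed for the number of side bits. The conjecture fails for every $\alpha$ and every choice of $\g$.

\begin{corollary}\label{cor:nn}
For $\g,k,b$ as above, there is a finite metric space of diameter at most $2$, with metric $\rho$, that contains a set $\X$ of instances, a set $\mathcal P$ of prototypes and a point $q$, such that:
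\begin{itemize}
\item[(i)] the margin functions $x\mapsto\rho(x,q)-\rho(x,p)$, $p\in\mathcal P$, have $\g$-fat-shattering dimension at most $C_\g\sqrt{k\ln k}$ on $\X$;
\item[(ii)] no $(k,b)$-scheme recovers the labels of all samples from $\X$ that some $1$-NN rule $\{(p,1),(q,0)\}$, $p\in\mathcal P$, classifies correctly with margin $\frac12$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\mathcal P=\F$. Put $\rho(x,f)=2-f(x)$ and $\rho(x,q)=\frac32$ for $x\in\X$, and let all other pairs of distinct points be at distance $2$. All these distances lie in $[1,2]$, so $\rho$ is a metric. The margin function of $f$ is $f-\frac12$.
\end{proof}

These results concern schemes whose size does not depend on the sample size $m$. Boosting gives schemes of size nearly linear in $d\log m$, so the hard samples are necessarily very long.

\paragraph{Open problem 1.}
Can the bound of Theorem~\ref{thm:hks} be made polynomial in $d$? A bound of order $d^2\operatorname{polylog}d$, as in \cite{Cai}, would match Theorem~\ref{thm:main} up to logarithmic factors.

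\paragraph{Open problem 2.}
Does any superlinear lower bound hold for finite VC classes? By Theorem~\ref{thm:main}, a proof of the binary conjecture cannot extend to the fat-shattering dimension at a fixed scale.

\section{The construction}\label{sec:construction}

Fix $\g,k,b$. Let $\eps\in(0,1)$ be small in terms of $\g$, and let $C$ be large in terms of $\eps$. Both are chosen in Appendix~\ref{ap:dim}, independently of $k$ and $b$. Put
\[
R=\lceil1/\eps\rceil,\qquad \ell=2\cdot4^{R+1},\qquad u=\sqrt{k\ln k},\qquad K=\frac{k}{\eps u},\qquad n=\lceil Cu\rceil .
\]

\paragraph{Names and types.}
We start from a finite set with a directed distance.

\begin{lemma}\label{lem:names}
There are a finite set $\cN$ of \emph{names} and a map $\delta:\cN^2\to[\ell+1]$ such that:
\begin{itemize}
\item[(N1)] $\delta(a,a)=\ell+1$ and $\delta(a,a'')\le\delta(a,a')+\delta(a',a'')$ for all $a,a',a''$;
\item[(N2)] for every $P\subseteq\cN$ with $|P|\le k$, some $a$ has $\delta(a,a')=1$ for all $a'\in P$;
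\item[(N3)] for every $r\in[\ell]$ there is a partition of $\cN$ such that each set $\{a':\delta(a,a')\le r\}$ is a union of at most $2k^r$ classes.
\end{itemize}
\end{lemma}

A \emph{type} is a pair $s=(a,P)$ as in (N2); note that $a\notin P$. Let $\cS$ be the set of types, and choose $L$ so large that
\begin{equation}\label{eq:L}
(2L|\cS|+1)^k\,2^b<2^L .
\end{equation}
Put $E_s=\{s\}\times[L]$ and $E=\bigcup_sE_s$. For a name $a$, let $U_a$ be the union of the sets $E_{(a',P)}$ with $a\in P$.

\paragraph{Keys and sites.}
Let $G$ be a finite $N$-acyclic group generated by involutions indexed by $E$, with a homomorphism onto $\mathbb Z_2^E$ that sends generators to basis vectors. Such groups are described in Appendix~\ref{ap:groups}, and $N$ is chosen below. For $U\subseteq E$, let $G[U]$ be the subgroup generated by $U$. Let $\chi_s:G\to\{0,1\}^L$ be the $E_s$-component of the homomorphism.

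A \emph{key} of name $a$ is a left coset of $G[U_a]$, tagged with $a$. A \emph{site} of type $s=(a,P)$ is a left coset of $G[U_a\cup E_s]$, tagged with $s$. The map $\chi_s$ is constant on every key whose name lies outside $P$. The instance space is
\[
\X=\{(\xi,p):\ \xi\text{ is a site and }p\text{ is a binary string of length between }1\text{ and }L\}.
\]

For $g\ne g'$ in $G$, the \emph{letter} $B(g,g')$ is the set of keys that contain both. By Lemma~\ref{lem:tree}, every $g$ has a least set $\supp(g)\subseteq E$ with $g\in G[\supp(g)]$. A key of name $a$ appears in $B(g,g')$ exactly when $\supp(g^{-1}g')\subseteq U_a$. Therefore,
\begin{equation}\label{eq:supp}
\text{if $\supp(g^{-1}g')$ meets $E_{(a,P)}$, then all keys in $B(g,g')$ have names in $P$.}
\end{equation}
In particular, every letter has at most $k$ keys.

\paragraph{Walks.}
A \emph{walk} from $c\in G$ to a site $\xi$ is a sequence $c=e_0,\dots,e_m\in\xi$ of group elements in which consecutive terms differ. Its letters are the sets $B(e_{q-1},e_q)$. Its \emph{cost} is the vector $(n_0,\dots,n_k)$, where $n_t$ counts the letters of size $t$. Costs are compared lexicographically. Thus the cost drops when a letter is replaced by any number of strictly larger ones.

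For each $j\ge1$, fix a walk $W_j(c,\xi)$ of least cost among those with at most $j$ steps. If $c\in\xi$, it has no steps. Put $J(j)=2^{|E|}n2^n(j+1)$.

\begin{lemma}\label{lem:stable}
There is a finitely supported distribution $\pi$ on the positive integers, not depending on $G$, such that for all $c$ and $\xi$, the walks $W_j(c,\xi)$ and $W_{J(j)}(c,\xi)$ have different costs with probability at most $\eps/(n2^n)$ over $j\sim\pi$.
\end{lemma}

We take $N$ to be the largest value of $J$ on the support of $\pi$.

\paragraph{Scores.}
For a name $a$ and sets $A,A'\subseteq\cN$, define
\[
\delta(a,A)=\max_{a'\in A}\delta(a,a'),\qquad
\eta(A',A)=\begin{cases}0&\text{if }A\subseteq A',\\ \min_{a'\in A'}\delta(a',A)&\text{otherwise.}\end{cases}
\]
A \emph{word} is a finite sequence of subsets of $\cN$. For words $v$ and $w=(A_1,\dots,A_T)$, put
\[
\varphi_{v,a}(A)=\max\Big\{\delta(a,A),\ \max_{A'\text{ in }v}\eta(A',A)\Big\},\qquad
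\Delta(w,a)=\min_{t\in[T]}\varphi_{(A_{t+1},\dots,A_T),a}(A_t).
\]
So the \emph{score} $\Delta(w,a)$ is small when $a$ is close to all of some $A_t$, and every later set either contains $A_t$ or contains a name that is close to all of $A_t$.

Let $\Omega$ be a random set that contains each key independently with probability $1/u$. A set $B$ of keys is \emph{overfull} if $|B\cap\Omega|>K$. When $|B|\le k$, this has probability at most $\eps$ by Markov's inequality. A sequence $w$ of sets of keys yields a word $w^\Omega$: delete the overfull sets, and replace each remaining $B$ by the names of the keys in $B\cap\Omega$.

\begin{example}[The class]\label{ex:class}
Draw $j\sim\pi$, a uniform $\theta\in\{4,4^2,\dots,4^R\}$, and $\Omega$, independently. Let $c\in G$, and let $\xi$ be a site of type $s=(a,P)$. If $w$ is the sequence of letters of $W_j(c,\xi)$ and $e$ is its endpoint, put
\[
h_c(\xi,p)=\pred{\Delta(w^\Omega,a)>\theta}\cdot\pred{p\preceq\chi_s(e)} .
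\]
Define $f_c=\E_{j,\theta,\Omega}[h_c]$ and $\F=\{f_c:c\in G\}$.
\end{example}

\section{Analysis of the construction}\label{sec:analysis}

Theorem~\ref{thm:main} follows from two propositions.

\begin{proposition}\label{prop:hard}
The class of Example~\ref{ex:class} satisfies part (ii) of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
If $c\in\xi$, the walk is empty and its score is $\infty$, so $f_c(\xi,p)=\pred{p\preceq\chi_s(c)}$. For $c\in G$, define a sample $S_c$ as follows. For each type $s$ and each $t\in[L]$, let $\xi$ be the site of type $s$ that contains $c$, and let $p$ be the first $t$ bits of $\chi_s(c)$. Include $(\xi,p)$ with label $1$. Also include, with label $0$, the instance obtained by flipping the last bit of $p$. This binary sample is realized by $f_c$, and its examples are indexed by $\cS\times[L]\times\{0,1\}$.

Fix a scheme, a set $T$ of at most $k$ indices, and a string $z$. By (N2), there is a type $s=(a,P)$ such that $P$ contains the name $a'$ of every type $s'=(a',P')$ occurring in $T$. For each such $s'$ we have $E_s\subseteq U_{a'}$ and $s'\ne s$.

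Let $c$ range over a left coset of $G[E_s]$. The examples of $S_c$ indexed by $T$ do not change, so neither does the reconstructed function. The site of type $s$ does not change either, while $\chi_s(c)$ takes all $2^L$ values equally often. Two different values of $\chi_s(c)$ give opposite labels to a common instance, at the first bit where they differ. Hence the reconstruction is $\alpha$-accurate on $S_c$ for at most a $2^{-L}$ fraction of all $c$. By \eqref{eq:L} and a union bound over $(T,z)$, some $S_c$ has no valid compression.
\end{proof}

\begin{proposition}\label{prop:dim}
For all $x_1,\dots,x_n\in\X$ and uniform $\sigma\in\{\pm1\}^n$,
\[
\E_\sigma\max_{c\in G}\sum_{i=1}^n\sigma_if_c(x_i)<\g n .
\]
\end{proposition}

On a $\g$-shattered set the left-hand side is at least $\g n$. So $\fat_\g(\F)<n$, which is part (i). The proof, given in Appendix~\ref{ap:dim}, has three stages.
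\begin{enumerate}
\item Since $G$ is highly acyclic, the $n$ sites and the $2^n$ maximizing elements lie on a common tree. For most $j$, the scores can be read off the paths of this tree.
\item Fix a node $o$ of the tree. The scores of walks that pass through $o$ depend on their starting point, up to a constant factor, only through a single set of at most $K$ names. Such a set carries $O(K\log k)$ relevant bits. The constant factor is harmless because $\theta$ is random on a geometric scale.
\item A site that contains $o$ may be reached earlier, so this description may fail for it. However, once a key of low score belongs to $\Omega$, it keeps the relevant set of names in force all the way to $o$. This happens after about $u$ trials, so few keys are exceptional.
\end{enumerate}
The two costs, $u$ and $K\log k$, are balanced at $u=\sqrt{k\ln k}$.

\appendix

\section{Background on acyclic groups}\label{ap:groups}

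Let $G$ be generated by a finite set $E$ of involutions. By a \emph{coset} we mean a set $gG[U]$ with $U\subseteq E$. A \emph{coset cycle} of length $m\ge2$ is a sequence $(g_i,U_i)_{i\in\mathbb Z_m}$ such that, for all $i$,
\[
g_{i+1}\in g_iG[U_i]\qquad\text{and}\qquad g_iG[U_{i-1}\cap U_i]\ \cap\ g_{i+1}G[U_i\cap U_{i+1}]=\emptyset .
\]
The group is \emph{$N$-acyclic} if it has no coset cycle of length at most $N$.

\begin{theorem}[Otto \cite{Otto}]
For every finite group $H$ generated by a set $E$ of involutions and every $N$, there is a finite $N$-acyclic group $G$, generated by involutions indexed by $E$, with a homomorphism $G\to H$ that respects the generators.
\end{theorem}

We apply this with $H=\mathbb Z_2^E$. The link with trees is also due to Otto; we prove it in the form we need.

\begin{lemma}\label{lem:tree}
Let $G$ be $N$-acyclic, where $N\ge3$.
\begin{itemize}
\item[(i)] $G[U]\cap G[U']=G[U\cap U']$ for all $U,U'\subseteq E$.
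\item[(ii)] Let $Y\subseteq G$ be nonempty, with $2^{|E|}|Y|\le N$. There is a tree on at most $2^{|E|}|Y|$ elements of $G$, including those of $Y$, in which every coset that meets $Y$ induces a connected subgraph.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $g$ lies in $G[U]\cap G[U']$ but not in $G[U\cap U']$, then $(1,U),(g,U')$ is a coset cycle.

(ii) Consider a cyclic sequence of $m$ cosets $C_i$, where $3\le m\le N$, in which consecutive terms intersect. Choose $g_i\in C_{i-1}\cap C_i$. These do not form a coset cycle, so $C_{i-1}\cap C_i\cap C_{i+1}\ne\emptyset$ for some $i$. In particular, three pairwise intersecting cosets have a common element. By (i), a nonempty intersection of cosets is a coset. By induction, any pairwise intersecting family of cosets has a common element.

Now take the intersection graph of the cosets that meet $Y$. It has at most $2^{|E|}|Y|$ vertices, and by the above it is chordal. A chordal graph has at most as many maximal cliques as vertices, and these can be arranged in a tree so that the cliques containing any given vertex form a subtree \cite{Gav}. Choose a common element $g_Q$ for each maximal clique $Q$. By maximality, $Q$ consists of all the cosets in the graph that contain $g_Q$. So the elements $g_Q$ are distinct, and each coset induces a subtree on them. They include every $y\in Y$, because $\{y\}$ is a coset.
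\end{proof}

\section{Names, walks and scores}

\begin{proof}[Proof of Lemma~\ref{lem:names}]
Consider the complete ordered $k$-ary tree of depth $\ell$, and an alphabet with as many symbols as it has nodes. A name is a labeling of the tree in which the label of the root occurs nowhere else.

For $r\in[\ell]$, write $a\to_ra'$ if some subtree of $a$, rooted at a depth between $1$ and $r$, agrees with $a'$ down to depth $\ell-r$. This relation grows with $r$. Let $\delta(a,a')$ be the least such $r$, or $\ell+1$ if there is none.

The condition on the root gives $\delta(a,a)=\ell+1$. If $a\to_ra'\to_{r'}a''$ and $r+r'\le\ell$, then concatenating the addresses of the two subtrees gives $a\to_{r+r'}a''$. This proves (N1). For (N2), truncate the members of $P$ to depth $\ell-1$, place them below a new root, fill any remaining subtrees arbitrarily, and give the root an unused label. For (N3), classify the names by their truncation to depth $\ell-r$, and note that $k+\dots+k^r\le2k^r$.
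\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\mathcal K$ be the set of lexicographically nonincreasing sequences $(\kappa_j)_{j\ge1}$ in $\mathbb N^{k+1}$ such that the coordinates of $\kappa_j$ sum to at most $j$. It is a closed subset of a product of finite sets, hence compact. The costs of the walks $W_j(c,\xi)$ form such a sequence.

The functions $\pred{\kappa_j\ne\kappa_{J(j)}}$ are continuous on $\mathcal K$. They tend to $0$ pointwise as $j\to\infty$, because the lexicographic order is a well-order. By dominated convergence they tend to $0$ weakly in $C(\mathcal K)$. By Mazur's lemma, some finite convex combination of them has supremum at most $\eps/(n2^n)$. Its weights define $\pi$.
\end{proof}

\begin{lemma}\label{lem:score}
For all names $a$, sets of names $A,A',A''$ and words $v$:
\begin{itemize}
\item[(i)] $\delta(a,A)\le\delta(a,A')+\eta(A',A)$ and $\eta(A'',A)\le\eta(A'',A')+\eta(A',A)$. Hence $\varphi_{v,a}(A)\le\varphi_{v,a}(A')+\eta(A',A)$.
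\item[(ii)] If $A\subseteq A'$ are adjacent in a word, in either order, then deleting $A'$ changes no score.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first inequality is clear if $A\subseteq A'$, and follows from (N1) otherwise. For the second, if $A'\subseteq A''$ then $\eta(A'',A)\le\eta(A',A)$ by definition. Otherwise, apply the first inequality to each $a\in A''$ and minimize.

(ii) We have $\eta(A',A)=0$. By (i), $\eta(A',\cdot)\le\eta(A,\cdot)$, so $A'$ imposes no additional constraint on any earlier set. Also by (i), the term of $A'$ in the minimum defining $\Delta$ is at least the term of $A$.
\end{proof}

\section{Proof of the dimension bound}\label{ap:dim}

In this section we prove Proposition~\ref{prop:dim}. Write $x_i=(\xi_i,p_i)$, where $\xi_i$ has type $s_i=(a_i,P_i)$. For each $\sigma$, let $c_\sigma$ attain the maximum, and let $h_\sigma=(h_{c_\sigma}(x_i))_{i\in[n]}$. This is a random binary vector, depending on $(j,\theta,\Omega)$. We must bound $\E\langle\sigma,h_\sigma\rangle$.

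\subsection{Preliminaries}

Call $j$ \emph{stable} if $W_j(c_\sigma,\xi_i)$ and $W_{J(j)}(c_\sigma,\xi_i)$ have equal cost for all $\sigma$ and $i$. By Lemma~\ref{lem:stable}, $j$ is stable with probability at least $1-\eps$. Fix a stable $j$.

Let $Y$ be the set of elements on the walks $W_j(c_\sigma,\xi_i)$, and take the tree of Lemma~\ref{lem:tree}. It has at most $J(j)$ nodes, and every site $\xi_i$ is connected in it. For a path $g_0,\dots,g_T$ of the tree, call $(B_1,\dots,B_T)$ \emph{admissible} if each $B_t$ is a subset of $B(g_{t-1},g_t)$ that retains all the keys meeting $Y$.

\begin{lemma}\label{lem:path}
Let $c_\sigma=g_0,\dots,g_T$ be the tree path from $c_\sigma$ to the nearest node of $\xi_i$, and let $w$ be admissible for it. If $\Delta(w^\Omega,a_i)\le\theta$, then $h_\sigma(i)=0$. Moreover, with probability at least $1-\eps$ over $\Omega$,
\[
h_\sigma(i)=\pred{\Delta(w^\Omega,a_i)>\theta}\cdot\pred{p_i\preceq\chi_{s_i}(g_T)} .
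\]
\end{lemma}

\begin{proof}
The case $c_\sigma\in\xi_i$ is immediate. Otherwise, let $e_0,\dots,e_m$ be the walk $W_j(c_\sigma,\xi_i)$, and put $\bar B_q=B(e_{q-1},e_q)$. Project each $e_q$ to the nearest node of the path. Let $t_q$ be the largest index of a projection of $e_0,\dots,e_q$. Then $t_0=0$, and $t_m=T$ because $\xi_i$ is connected.

Call the edges between $g_{t_{q-1}}$ and $g_{t_q}$ the $q$-th \emph{block}. A nonempty block lies on the tree path from $e_{q-1}$ to $e_q$. The keys in $\bar B_q$ meet $Y$, so they are connected, and hence they contain all the nodes of the block.

We claim that the $q$-th block has an edge whose letter is exactly $\bar B_q$, for every $q$. Form a new walk from $g_0$ to $g_T$. Cross each block that has such an edge in a single step, whose letter then contains $\bar B_q$. Cross every other block edge by edge. In the second case, $\bar B_q$ is replaced by zero or more strictly larger letters. If this case occurred, we would have a cheaper walk with at most $T\le J(j)$ steps, contradicting stability.

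So, within $w$, the $q$-th block consists of supersets of $\bar B_q$ and includes $\bar B_q$ itself. If $\bar B_q$ is overfull, so is the whole block. Lemma~\ref{lem:score}(ii) now shows that $w^\Omega$ and $(\bar B_1,\dots,\bar B_m)^\Omega$ have the same scores. This gives the first assertion.

Suppose $\bar B_m$ has a key with a name outside $P_i$. This key contains $e_m$ and $g_T$, so $\chi_{s_i}(e_m)=\chi_{s_i}(g_T)$ and the formula holds. Otherwise, unless $\bar B_m$ is overfull, the score is at most $1$ and both sides vanish.
\end{proof}

\subsection{The view from one node}

Fix $y_i\in\xi_i\cap Y$ for each $i$. For a node $o$, let $I(o,\sigma)$ be the set of $i$ such that $o$ lies on the tree path from $c_\sigma$ to $y_i$. Put
\[
\Pi=1+n(2k^\ell+1)^K(1+n2^K).
\]
Since $K\ln k=u/\eps$, we have $\ln\Pi=O_\eps(u)+O(\ln n)$. We choose $C$, in terms of $\eps$ alone, so that
\begin{equation}\label{eq:C}
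u\le\eps^2n\qquad\text{and}\qquad\ln\big((n+1)\Pi\big)\le\eps n .
\end{equation}

\begin{lemma}\label{lem:local}
For every node $o$ and every $(\theta,\Omega)$ there is a set $\cG_o\subseteq\{0,1\}^n$, not depending on $\sigma$, with
\[
|\cG_o|\le\Pi\cdot(6e/\sqrt\eps)^{\sqrt\eps\,n},
\]
such that the following holds. For every $\sigma$, the Hamming distance from $h_\sigma$ to $\cG_o$ on the coordinates $I(o,\sigma)$ has expectation at most $8\sqrt\eps\,n$ over $(\theta,\Omega)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the set $\cG_o$.}
Let $o_i$ be the node of $\xi_i$ nearest to $o$, and let $v_i$ be the sequence of letters on the tree path from $o$ to $o_i$. Put $\beta_i=\pred{p_i\preceq\chi_{s_i}(o_i)}$ and $\varphi_i=\varphi_{v_i^\Omega,a_i}$. For $A\subseteq\cN$ with $|A|\le K$, define
\[
\mu_A(i)=\beta_i\cdot\pred{\Delta(v_i^\Omega,a_i)>\theta}\cdot\pred{\varphi_i(A)>4\theta}.
\]
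We also allow a symbol $A=\bot$, with $\varphi_i(\bot)=\infty$.

There are at most $\Pi$ different vectors $\mu_A$. To see this, use the partition in (N3) with $r=4\theta$. If $\varphi_i(A)\le r$ for some $i$, then $\delta(a_i,A)\le r$. This leaves at most $n(2k^\ell+1)^K$ possibilities for the set of classes that $A$ meets. Fix this set of classes. It determines, for every name $a$, whether $\delta(a,A)\le r$. For each $i$, let $A_i'$ be the first set in $v_i^\Omega$ that contains no such name, if there is one. If there is none, the truth of $\varphi_i(A)\le r$ is determined. If there is one, $\varphi_i(A)\le r$ requires $A\subseteq A_i'$. So all but at most $n2^K$ of these sets $A$ give the same vector.

Call $i$ \emph{central} if $o\in\xi_i$. In this case $v_i$ is empty and $\varphi_i(A)=\delta(a_i,A)$. The \emph{key of $i$} is the key of name $a_i$ that contains $o$; it is a subset of $\xi_i$. Group the central indices by their key.

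A \emph{patch} of a group overwrites its coordinates as follows. First, it sets them all to $0$, or all to their values $\beta_i$. Then it may select an index $i_0$ of the group. If it does, it sets the coordinates $i$ with $\xi_i=\xi_{i_0}$ all to $0$, or all to $\pred{p_i\preceq p_{i_0}}$. A group of size $m$ has at most $2(2m+1)\le6m$ patches, so there are at most $6n$ in total.

Let $\cG_o$ consist of the vectors $\mu_A$ with at most $\sqrt\eps\,n$ groups patched. It has the stated size.

\medskip\noindent\textbf{Step 2: the word leading to $o$.}
Fix $\sigma$, and let $c_\sigma=g_0,\dots,g_T=o$ be the tree path. Edge $t$ joins $g_{t-1}$ to $g_t$.

For the key $\nu$ of a central index, let its \emph{arrival time} be the least $\tau$ with $g_\tau,\dots,g_T\in\nu$. List these keys as $\nu_1,\nu_2,\dots$, with arrival times $\tau_1\le\tau_2\le\cdots$. Their names are distinct, and we write $\nu_q$ for the name when it is an argument of $\delta$ or $\Delta$.

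Let $B_t$ be $B(g_{t-1},g_t)$ with every $\nu_q$ such that $t\le\tau_q$ removed. A key that meets $Y$ is connected, so it is never actually removed. Thus $w=(B_1,\dots,B_T)$ is admissible, and
\begin{equation}\label{eq:arrival}
\nu_q\in B_t\iff t>\tau_q .
\end{equation}

Call a term $A$ of $w^\Omega$ \emph{$r$-held} if $\eta(A',A)\le r$ for all later terms $A'$. The last term is always held. Let $A^*$ be the earliest $2\theta$-held term, or $\bot$ if $w^\Omega$ is empty. Then
\begin{equation}\label{eq:star}
\eta(A,A^*)\le2\theta\qquad\text{for every $2\theta$-held term }A .
\end{equation}
We compare $h_\sigma$ with $\mu_{A^*}$. We shall use the fact that a number that does not depend on $\theta$ lies in $(\theta,4\theta]$ with probability at most $1/R\le\eps$.

\medskip\noindent\textbf{Step 3: indices that are not central.}
Let $i\in I(o,\sigma)$ and $o\notin\xi_i$. Since $\xi_i$ is connected, the tree path from $c_\sigma$ to $\xi_i$ passes through $o$ and ends at $o_i$. The concatenation $wv_i$ is admissible for it. Let $D=\Delta((wv_i)^\Omega,a_i)$.

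Suppose $D\le\theta$. Then either $\Delta(v_i^\Omega,a_i)\le\theta$, or some $\theta$-held term $A$ has $\varphi_i(A)\le\theta$. In the second case $\varphi_i(A^*)\le3\theta$, by \eqref{eq:star} and Lemma~\ref{lem:score}(i). Either way, $\mu_{A^*}(i)=0$.

Suppose $D>4\theta$. Then $\Delta(v_i^\Omega,a_i)>4\theta$. Also $\varphi_i(A^*)>4\theta$, because $A^*$ is $2\theta$-held or equals $\bot$. So $\mu_{A^*}(i)=\beta_i$.

By Lemma~\ref{lem:path}, $h_\sigma(i)\ne\mu_{A^*}(i)$ with probability at most $2\eps$.

\medskip\noindent\textbf{Step 4: exceptional keys.}
Let $i$ be central with key $\nu_q$, and let $t_i$ be the least $t$ with $g_t\in\xi_i$. Then $t_i\le\tau_q$, and $g_{t_i},\dots,g_T$ all lie in $\xi_i$. Call the site $\xi_i$ \emph{flipped} if $t_i<\tau_q$.

In that case, edge $\tau_q$ lies in $\xi_i$ but not in $\nu_q$. Its support $\supp(g_{\tau_q-1}^{-1}g_{\tau_q})$ is therefore contained in $U_{a_i}\cup E_{s_i}$ and meets $E_{s_i}$. This has two consequences. By \eqref{eq:supp}, the names in $B_{\tau_q}$ lie in $P_i$. Also, a group has at most one flipped site, since distinct sites that contain $o$ have distinct types.

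Call $\nu_q$ \emph{marked} if its group has a flipped site and $B_{\tau_q}$ is not overfull. Put $D_q=\Delta((B_1,\dots,B_{\tau_q})^\Omega,\nu_q)$, and call $\nu_q$ \emph{low} if $D_q\le\theta$. A marked key has $D_q\le1$, so it is low. The key $\nu_q$ is \emph{exceptional} in each of the following cases:
\begin{itemize}
\item[(a)] it is low, and no earlier low key belongs to $\Omega$;
\item[(b)] it is marked, and no earlier marked key belongs to $\Omega$;
\item[(c)] $A^*$ comes from some $B_t$ with $t>\tau_q$, and $\delta(\nu_q,A^*)\le4\theta$.
\end{itemize}

By \eqref{eq:arrival}, event (a) for $\nu_q$ is independent of the event $\nu_q\in\Omega$. Both hold together for at most one $q$. So the expected number of keys in case (a) is at most $u$. The same argument applies to case (b).

For case (c), let $Q$ be an initial segment of the list of keys. Let $Z(Q)$ count the $\nu\in Q$ such that $\delta(\nu,\nu')\le4\theta$ for all $\nu'\in Q\cap\Omega$. Let $m_\nu$ count the $\nu'\in Q$ with $\delta(\nu,\nu')>4\theta$. By (N1),
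\[
\delta(\nu,\nu')+\delta(\nu',\nu)\ge\ell+1>8\theta ,
\]
also when $\nu=\nu'$. So among any $r$ keys of $Q$, one has $m_\nu\ge r/2$. Hence, for fixed $Q$ and $\theta$,
\[
\E Z(Q)\le\sum_{\nu\in Q}e^{-m_\nu/u}\le\sum_{r\ge1}e^{-r/(2u)}\le2u .
\]
By \eqref{eq:arrival}, the number of keys in case (c) is at most $Z(Q)$ for the random segment $Q=\{\nu_q:\tau_q<t\}$. Shorten it to the longest initial segment $Q'$ whose length is a multiple of $\lceil\eps n\rceil$. Then $Z(Q)\le\eps n+Z(Q')$, and there are at most $1/\eps$ nonempty choices of $Q'$.

Altogether, using \eqref{eq:C}, the expected number of exceptional keys is at most
\[
2u+\eps n+2u/\eps\le5\eps n .
\]

\medskip\noindent\textbf{Step 5: the other central indices.}
Let $\nu_q$ be a key that is not exceptional. With the convention $\delta(\cdot,\bot)=\infty$, we claim that
\begin{equation}\label{eq:sandwich}
D_q\le\theta\ \Longrightarrow\ \delta(\nu_q,A^*)\le4\theta\ \Longrightarrow\ D_q\le4\theta .
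\end{equation}
For the second implication, (c) fails, so $A^*$ comes from some $B_t$ with $t\le\tau_q$, and it is $2\theta$-held.

For the first, let $A$ be a term attaining $D_q$. Since (a) fails, some low key $\nu_{q'}$ with $q'<q$ belongs to $\Omega$. Let $A^\circ$ be a term attaining $D_{q'}$. Every term after time $\tau_{q'}$ contains the name of $\nu_{q'}$, so $A^\circ$ is $\theta$-held. We now use Lemma~\ref{lem:score}(i).
\begin{itemize}
\item If $A$ does not precede $A^\circ$, then $\eta(A,A^\circ)\le\theta$, and so $\delta(\nu_q,A^\circ)\le2\theta$.
\item If $A$ precedes $A^\circ$, then $\eta(A',A)\le\theta$ for all terms $A'$ after $A$, up to and including $A^\circ$. For terms $A'$ after $A^\circ$, we have $\eta(A',A)\le\eta(A',A^\circ)+\eta(A^\circ,A)\le2\theta$. So $A$ is $2\theta$-held.
\end{itemize}
In both cases $\nu_q$ is within $2\theta$ of a $2\theta$-held term, and \eqref{eq:star} gives the claim.

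Now let $i$ have key $\nu_q$. If $\xi_i$ is not flipped, then $t_i=\tau_q$. Both $g_{t_i}$ and $o$ lie in $\nu_q$, so $\chi_{s_i}$ agrees on them. By Lemma~\ref{lem:path}, with probability at least $1-\eps$,
\begin{equation}\label{eq:unflipped}
h_\sigma(i)=\beta_i\cdot\pred{D_q>\theta}.
\end{equation}
This formula does not use that $\nu_q$ is not exceptional. By \eqref{eq:sandwich}, its right-hand side equals $\mu_{A^*}(i)$ unless $D_q\in(\theta,4\theta]$.

Suppose that $\xi_i$ is flipped. Outside an event of probability at most $\eps$, the key $\nu_q$ is marked, and then $\mu_{A^*}(i)=0$ by \eqref{eq:sandwich}. We show that $h_\sigma(i)=0$ as well. Since (b) fails, some marked $\nu_{q'}$ with $q'<q$ belongs to $\Omega$. Let $\xi'$ be its flipped site, of type $s'=(a',P')\ne s_i$.

Edge $\tau_q$ lies in $\xi'$, so its support is contained in $U_{a'}\cup E_{s'}$. This support meets $E_{s_i}$, and hence $a'\in P_i$. If $t_i<\tau_{q'}$, the same argument for edge $\tau_{q'}$ would give $a_i\in P'$. Then $\delta(a_i,a_i)\le2$, contradicting (N1). So $t_i\ge\tau_{q'}$.

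The word $(B_1,\dots,B_{t_i})^\Omega$ therefore has a term $A\subseteq P'$, coming from $B_{\tau_{q'}}$, and all its later terms contain $a'$. We have $\delta(a',A)\le1$ and $\delta(a_i,A)\le2$. So its score for $a_i$ is at most $2\le\theta$, and $h_\sigma(i)=0$ by Lemma~\ref{lem:path}.

\medskip\noindent\textbf{Step 6: patching.}
In the group of an exceptional key $\nu_q$, apply the following patch. Set the coordinates to $\beta_i\pred{D_q>\theta}$, and then copy $h_\sigma$ on the flipped site, if there is one. This is a valid patch. Indeed, on a single site $h_\sigma$ is either zero, or equals $\pred{p_i\preceq p_{i_0}}$, where $p_{i_0}$ is the longest string that it accepts. By \eqref{eq:unflipped}, the patch is also correct on the other coordinates of the group, outside the events already counted.

After patching, each coordinate in $I(o,\sigma)$ is wrong with probability at most $2\eps$. By Markov's inequality, more than $\sqrt\eps\,n$ patches are needed with probability at most $5\sqrt\eps$. The expected distance is therefore at most $(2\eps+5\sqrt\eps)n\le8\sqrt\eps\,n$.
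\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Let $M=\lceil2/\g\rceil$. There is a set $O$ of at most $M$ nodes whose removal leaves components that each contain $y_i$ for at most $n/M$ indices $i$. To find it, root the tree, and repeatedly select and cut off a deepest node whose remaining subtree has more than $n/M$ indices. For each $\sigma$, the sets $I(o,\sigma)$ with $o\in O$ cover all but $n/M$ indices.

As $\sigma$ varies, each set $I(o,\sigma)$ takes at most $n+1$ values. Define a set $\cG$ of vectors as follows. For each $o\in O$, choose one of these values and a member of $\cG_o$. Copy each coordinate from the first $o$ whose chosen set contains it, and put $0$ if there is none. By Lemma~\ref{lem:local} and \eqref{eq:C},
\[
\ln|\cG|\le M\lambda n,\qquad\text{where }\lambda=\eps+\sqrt\eps\,\ln(6e/\sqrt\eps).
\]
For every $\sigma$, the expected Hamming distance from $h_\sigma$ to $\cG$ is at most $n/M+8M\sqrt\eps\,n$.

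The set $\cG$ does not depend on $\sigma$. So Massart's lemma \cite[Lemma 26.8]{SB} gives
\[
\E_\sigma\max_{z\in\cG}\langle\sigma,z\rangle\le\sqrt{2n\ln|\cG|}.
\]
Adding the contribution of the values of $j$ that are not stable, we obtain
\[
\frac1n\,\E_\sigma\sum_{i=1}^n\sigma_if_{c_\sigma}(x_i)=\frac1n\,\E\langle\sigma,h_\sigma\rangle\le\eps+\frac1M+8M\sqrt\eps+\sqrt{2M\lambda}.
\]
As $\eps\to0$, the right-hand side tends to $1/M\le\g/2$. We choose $\eps$, in terms of $\g$ alone, so that it is less than $\g$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44(4), 1997.

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{AHLNVW} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu. Large supports are required for well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015.

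\bibitem{AHKS} I.~Attias, S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Agnostic sample compression schemes for regression. In \emph{ICML}, 2024.

\bibitem{AHR} I.~Attias, S.~Hanneke, and A.~Ramaswami. Sample compression scheme reductions. In \emph{ALT}, 2025.

\bibitem{BKT} R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

\bibitem{Cai} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem{Erd} P.~Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette}, 47, 1963.

\bibitem{FW} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21(3), 1995.

\bibitem{Gav} F.~Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. \emph{J. Combin. Theory Ser. B}, 16, 1974.

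\bibitem{GKK} L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Trans. Inform. Theory}, 60(9), 2014.

\bibitem{GKN} L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Near-optimal sample compression for nearest neighbors. In \emph{NIPS}, 2014.

\bibitem{GHS} T.~Graepel, R.~Herbrich, and J.~Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. \emph{Machine Learning}, 59(1), 2005.

\bibitem{HKSW} S.~Hanneke, A.~Kontorovich, S.~Sabato, and R.~Weiss. Universal Bayes consistency in metric spaces. \emph{Ann. Statist.}, 49(4), 2021.

\bibitem{HKS} S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi. Sample compression for real-valued learners. In \emph{ALT}, 2019.

\bibitem{HS} S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

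\bibitem{JS} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Simplicial nonpositive curvature. \emph{Publ. Math. IH\'ES}, 104, 2006.

\bibitem{KSW} A.~Kontorovich, S.~Sabato, and R.~Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. In \emph{NIPS}, 2017.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Unpublished, 1986.

\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63(3), 2016.

\bibitem{Otto} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J. ACM}, 59(1), 2012.

\bibitem{Pab} C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.

\bibitem{Proper} Proper sample compression requires exponential size. arXiv:2612.44200.

\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

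\bibitem{War} M.~K. Warmuth. Compressing to VC dimension many points. In \emph{COLT}, 2003.

\end{thebibliography}

\end{document}
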